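# Minimax Redundancy for Large Alphabets without Saddle Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of the theorem of Szpankowski and Weinberger on the worst-case minimax redundancy of memoryless sources over large alphabets. For every sequence length $n\ge1$ and alphabet size $m\ge2$, we show that the redundancy (without the integer length constraint) is within $(\log e)/m$ of one closed-form expression. The asymptotics for $m=o(n)$, $m=\alpha n$ and $n=o(m)$ are Taylor expansions or rewritings of this expression. The last two correct the formulas printed in the conference version of the theorem. The proof uses a three-term recurrence in $m$, the monotonicity of a ratio, and the trapezoid rule. We also deduce a corrected form of the companion result on sources with some fixed symbol probabilities, assuming in the sublinear range that the alphabet size is constant or varies smoothly within the relevant binomial sum.**

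## I. Introduction

When an alphabet is not small compared with the amount of data, the familiar cost of $\frac12\log n$ bits per parameter no longer describes the price of universality. Here we compute this price in the worst case. Throughout, $\log$ is the binary logarithm and $\ln$ is the natural one.

The pointwise redundancy of a code on a sequence $x_1^n$, relative to a source $P$, is the code length plus $\log P(x_1^n)$. Maximize it over sequences and over a family of sources, and then minimize over codes. If code lengths need not be integers, the result is $\log\sum_{x_1^n}\sup_P P(x_1^n)$, as shown by Shtarkov [12]. For the family $\mathcal M_0$ of memoryless sources over an alphabet $\mathcal A$ of size $m$, this is $d_{n,m}=\log D_{n,m}$, where

$$D_{n,m}=\sum_{k_1+\cdots+k_m=n}\binom{n}{k_1,\dots,k_m}\prod_{i=1}^m\left(\frac{k_i}{n}\right)^{k_i}. \tag{1}$$

A related family $\widetilde{\mathcal M}_0$ is obtained by adding $M$ symbols with known probabilities of total mass $q=1-p$. Suppose the subsequence $u$ of symbols from $\mathcal A$ has length $k$. The maximized likelihood is then $p^k\sup_{P\in\mathcal M_0}P(u)$ times the known probability of the other symbols. Summing over sequences, the minimax redundancy is $\log D_{n,m,M}$, where $D_{0,m}=1$ and

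$$D_{n,m,M}=\sum_{k=0}^n\binom nk p^kq^{n-k}D_{k,m}. \tag{2}$$

For fixed $m$, Szpankowski [14] expanded $D_{n,m}$ by singularity analysis. For growing $m$, Orlitsky and Santhanam [10] found the leading terms when $m=o(n)$ or $n=o(m)$, and the order of growth in between. Szpankowski and Weinberger [15, Theorem 1] gave precise asymptotics in all three ranges and applied them to (2). Their results were revised in the journal version [16]. The proofs apply the saddle point method to a Cauchy integral and treat each range separately, and we know of no other proof at this precision. The Poissonization approach of Yang and Barron [17] concerns a nearly optimal code and recovers the main terms. Silander *et al.* [13] observed numerically that the formula of [16] for $m=\alpha n$ is accurate whatever the ratio $m/n$.

In Theorem 1 we prove this observation with an explicit error bound, and the three ranges follow from it. We keep $n$ fixed and let $m$ run to infinity, where $D_{n,m}\sim(m/n)^n$ is evident. A telescoping product carries this information back to any given $m$. The argument needs no contour integral, Gaussian approximation, tail estimate or Stirling's formula. Theorem 2 is the application to (2).

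Several ingredients are known, and we prove them again since each takes only a few lines. The recurrence in $m$ is due to Kontkanen and Myllymäki [7], who used it for computation. The single-sum formula (5) below is due to Mononen and Myllymäki [9] (see also [4]). Log-concavity of $D_{n,m}$ in $m$ is due to Marx and Vreeken [8]. Bounding a ratio by combining a recurrence with such an inequality is a classical device for Bessel functions [1], [11]. Our change of unknown is the usual diagonalization of a slowly varying recurrence [2]. The contribution here is to combine these into a short proof of a uniform bound.

## II. Main Results

Let $T(z)$ be the tree function, the power series defined by $T=ze^T$. We use the Lagrange inversion formula [3] in the following form: for every power series $f$ and every $k\ge0$,

$$[z^k]\,\frac{f(T(z))}{1-T(z)}=[t^k]\,f(t)e^{kt}. \tag{3}$$

With $f=1$, this gives $B(z):=1/(1-T(z))=\sum_k k^kz^k/k!$. As in [14], the sum (1) is therefore a coefficient of $B^m$. Applying (3) again with $f(t)=(1-t)^{1-m}$, we get

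$$D_{n,m}=\frac{n!}{n^n}[z^n]B(z)^m=\frac{n!}{n^n}[t^n]\frac{e^{nt}}{(1-t)^{m-1}}. \tag{4}$$

Written out, this is

$$D_{n,m}=\sum_{j=0}^n\binom nj\frac{(m-1)m\cdots(m+j-2)}{n^j}. \tag{5}$$

For real $n,m>0$, let $C=\frac12+\frac12\sqrt{1+4n/m}$, so that $C(C-1)=n/m$. Put

$$F(n,m)=\left(\frac{C}{C-1}\right)^{n}\frac{C^m\,e^{-n/C}}{\sqrt{C(2C-1)}}. \tag{6}$$

This is the approximation of [16] examined in [13]. As in [15], we write $\beta(z)=B(z/e)$ and $A(z)=[\beta'(z)/\beta(z)]'$.

**Theorem 1:** For all integers $n\ge1$ and $m\ge2$,

$$\bigl|d_{n,m}-\log F(n,m)\bigr|\le\frac{\log e}{m}. \tag{7}$$

Consequently, the following hold.

(i) Uniformly for $m\le n$,

$$d_{n,m}=\frac{m-1}{2}\log\frac nm+\frac m2\log e-\frac12+\left(\frac m3-\frac14\right)\sqrt{\frac mn}\,\log e+O\!\left(\frac{m^2}{n}+\frac1m\right). \tag{8}$$

In particular, if $m\to\infty$ and $m=o(n)$, then $d_{n,m}=\frac{m-1}2\log\frac nm+\frac m2\log e+o(m)$.

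(ii) Let $m=\alpha n$ with $\alpha>0$ fixed, and let $z_0$ be the unique root in $(0,1)$ of $z\beta'(z)/\beta(z)=1/\alpha$. Then

$$d_{n,m}=n\log\frac{\beta^\alpha(z_0)}{z_0}-\frac12\log\bigl(1+\alpha z_0^2A(z_0)\bigr)+O(1/n). \tag{9}$$

Explicitly, $\beta(z_0)=C$, $z_0=(1-1/C)e^{1/C}$, and $1+\alpha z_0^2A(z_0)=C(2C-1)$.

(iii) Uniformly for $m\ge n$, and in particular for $n=o(m)$,

$$d_{n,m}=n\log\frac mn+\frac{3n(n-1)}{2m}\log e+O\!\left(\frac{n^3}{m^2}+\frac1m\right). \tag{10}$$

**Remark 1.** Part (i) contains Theorem 1(i) of [15]. The other two parts of that theorem are incorrect as printed.

- In (ii), the printed constant $-\frac12\log(\alpha A(z_0)+z_0^{-2})$ lacks the term $-\log z_0$, which comes from the factor $z^{-n-1}$ in Cauchy's formula.
- In (iii), the printed value $n\log(m/n)-\log e+O(1/n)$ is impossible, because (5) gives $D_{n,m}\ge(1+(m-1)/n)^n\ge(m/n)^n$.

The corrected terms agree with [16] and are not new. In each of the three ranges, the error in (7) is no larger in order than the one claimed in [15].

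We turn to the constrained family. In [15], the alphabet size in the $k$th term of (2) is allowed to depend on $k$. We therefore consider

$$S_n=\sum_{k=0}^n\binom nk p^kq^{n-k}D_{k,m_k},\qquad m_n=m, \tag{11}$$

where the $m_k$ may also depend on $n$, and (5) defines $D_{k,m_k}$ when $m_k$ is not an integer. When $m_k\equiv m$, the sum $S_n$ equals $D_{n,m,M}$.

Only part (i$_0$) below uses the fixed-alphabet expansion of [14]. It states that, for a fixed integer $m\ge2$,

$$D_{k,m}=\Psi(k)\bigl(1+O(1/k)\bigr),\qquad 
\Psi(x)=\frac{\sqrt\pi}{\Gamma(\frac m2)}\left(\frac x2\right)^{\frac{m-1}2}\left(1+\frac{\sqrt2\,m\,\Gamma(\frac m2)}{3\,\Gamma(\frac{m-1}2)\sqrt x}\right). \tag{12}$$

**Theorem 2:** Fix $0<p<1$, let $q=1-p$, and let $n\to\infty$.

(i$_0$) If $m_k\equiv m$ is a fixed integer $m\ge2$, then $\log S_n=\log\Psi(np)+O(1/n)$.

(i) Let $m=o(n)$ and $1\le m_k\le m$ for $1\le k\le n$. Assume that $m_k=y(k)$ on $[np/2,n]$, where $y\ge2$ is twice differentiable and, uniformly on this interval, $y=\Theta(m)$, $y'=O(m/n)$ and $y''=O(m/n^2)$. Then

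$$\log S_n=\log F\bigl(np,y(np)\bigr)+O\!\left(\frac{m^2\ell^2}{n}+\frac1m\right), \tag{13}$$

where $\ell=\ln(n/m)$. If $y$ is constant, one may take $\ell=1$.

(ii) If $m_k=\alpha k$ with $\alpha>0$ fixed, then, in the notation of Theorem 1(ii),

$$\log S_n=n\log\left(p\,\frac{\beta^\alpha(z_0)}{z_0}+q\right)-\frac12\log\bigl(1+\alpha z_0^2A(z_0)\bigr)+O(1/n). \tag{14}$$

(iii) If $n=o(m)$ and $1\le m_k\le m$ for $1\le k\le n$, then

$$\log S_n=n\log\frac mn+n\log p+O(n^2/m). \tag{15}$$

**Remark 2.** Part (iii) contains Theorem 2(iii) of [15]. The other parts differ from the printed ones.

- In (i$_0$), the term of order $n^{-1/2}$ must be kept to reach the error $O(1/n)$.
- In (i), the printed formulas omit the term $\frac m2\log e$ of (8) and those after it, so their error terms are not valid. We also add a smoothness hypothesis, since a single value of $m_k$ cannot otherwise determine the sum. It holds for $m_k\equiv m$ and for $m_k=k^\delta$ with $0<\delta<1$, the case computed in [15].
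- In (ii), the printed formula interchanges $p$ and $q$ and inherits the constant discussed in Remark 1.

The simplification we claim concerns Theorem 1. Our deduction of Theorem 2 from it follows the outline of [15].

The idea behind (7) is as follows. We shall see that $D_{n,m+2}=D_{n,m+1}+(n/m)D_{n,m}$. If the coefficient $n/m$ were constant, the characteristic roots would be $C$ and $1-C$. The combination $D_{n,m+1}+(C-1)D_{n,m}$ would then be multiplied by exactly $C$ at each step. The slow drift of $C$ adds one more factor per step, and these factors telescope up to a summable error.

## III. Analysis

### A. Proof of Theorem 1

Fix $n\ge1$ and write $D_m=D_{n,m}$, $F_m=F(n,m)$ and $r_m=D_{m+1}/D_m$. By (5), $r_m\ge1$. For real $x>0$ let

$$s_x=\sqrt{1+4n/x},\qquad C_x=\frac{1+s_x}2 .$$

Both decrease to $1$ as $x\to\infty$, and $C_x(C_x-1)=n/x$. Since $xs_x^2=x+4n$ increases,

$$1\le s_x/s_{x+1}\le\sqrt{1+1/x}. \tag{16}$$

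**Step 1: The recurrence.** Differentiating $T=ze^T$ gives $zT'=T/(1-T)=B-1$. Hence

$$zB'=B^2(B-1), \tag{17}$$

and so $z(B^m)'=m(B^{m+2}-B^{m+1})$. Comparing the coefficients of $z^n$ and using (4), we obtain

$$D_{m+2}=D_{m+1}+\frac nmD_m,\qquad m\ge1. \tag{18}$$

**Step 2: Locating the ratio.** Let $a_{j,m}=[t^j]e^{nt}(1-t)^{1-m}$, with $a_{-1,m}=0$, and let $\rho_{j,m}=a_{j-1,m}/a_{j,m}$ for $j\ge0$. Since $a_{j,m+1}=\sum_{i\le j}a_{i,m}$,

$$\rho_{j,m+1}=\frac{\sum_{i=0}^ja_{i,m}\,\rho_{i,m}}{\sum_{i=0}^ja_{i,m}} .$$

The weighted running averages of a nondecreasing sequence are nondecreasing, and each is at most the last term averaged. The sequence $\rho_{j,1}=j/n$ increases with $j$. By induction on $m$, it follows that $\rho_{j,m}$ is nondecreasing in $j$ and that $\rho_{j,m+1}\le\rho_{j,m}$.

By (4), $1/r_m=a_{n,m}/a_{n,m+1}=1-\rho_{n,m+1}$. Therefore $r_{m+1}\le r_m$. Now (18) reads $r_m(r_{m+1}-1)=C_m(C_m-1)$, so

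$$r_{m+1}(r_{m+1}-1)\le C_m(C_m-1)\le r_m(r_m-1).$$

As $r(r-1)$ is increasing for $r\ge1$, we conclude that

$$r_{m+1}\le C_m\le r_m,\qquad m\ge1. \tag{19}$$

**Step 3: Telescoping.** Put $V_m=D_{m+1}+(C_m-1)D_m$. By (18), $C_mV_m=D_{m+2}+(C_m-1)D_{m+1}$, and therefore

$$\frac{V_{m+1}}{V_m}=C_mQ_m,\qquad Q_m:=\frac{r_{m+1}+C_{m+1}-1}{r_{m+1}+C_m-1}. \tag{20}$$

Next write $F_m=e^{G(m)}/\sqrt{C_ms_m}$, where

$$G(x)=n\ln\frac{C_x}{C_x-1}+x\ln C_x-\frac n{C_x}.$$

The partial derivative of this expression with respect to $C=C_x$ is $-\frac n{C(C-1)}+\frac xC+\frac n{C^2}$, which vanishes because $n=xC(C-1)$. Thus $G'(x)=g(x):=\ln C_x$. For $U_m:=V_m/(s_mF_m)$, equation (20) becomes

$$\ln\frac{U_{m+1}}{U_m}=\left[\frac{g(m)+g(m+1)}2-\int_m^{m+1}g(x)\,dx\right]+\ln\left(Q_m\sqrt{\frac{s_m}{s_{m+1}}}\right). \tag{21}$$

The first term of (21) is the error of the trapezoid rule. The derivative $g'(x)=-\frac1{2x}(1-1/s_x)$ increases to $0$, so $g''\ge0$. The term equals

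$$\frac12\int_m^{m+1}(x-m)(m+1-x)g''(x)\,dx,$$

and so it lies between $0$ and $\frac18\bigl(g'(m+1)-g'(m)\bigr)$. These bounds, summed from $m$ to infinity, give $\frac18|g'(m)|\le\frac1{16m}$.

For the second term, note that the fraction defining $Q_m$ is increasing in $r_{m+1}$, and that $C_{m+1}\le r_{m+1}\le C_m$ by (19). Hence

$$\frac{2s_{m+1}}{s_m+s_{m+1}}\le Q_m\le\frac{s_m+s_{m+1}}{2s_m}.$$

Let $\sigma=s_m/s_{m+1}$, which lies in $[1,1+1/m]$ by (16). The second term of (21) is then at most

$$\ln\frac{1+\sigma}{2\sqrt\sigma}=\frac12\ln\left(1+\frac{(\sigma-1)^2}{4\sigma}\right)\le\frac1{8m(m+1)}$$

in absolute value. These bounds, summed from $m$ to infinity, give $\frac1{8m}$.

It remains to find the limit of $U_m$. Since $C/(C-1)=C^2m/n$,

$$\ln F_m=n\ln\frac mn+(m+2n)\ln C_m-\frac n{C_m}-\frac12\ln(C_ms_m). \tag{22}$$

As $m\to\infty$, we have $C_m\to1$ and $m\ln C_m\to n$, so $F_m\sim(m/n)^n$. By (5), $D_m$ is a polynomial in $m$ with leading term $(m/n)^n$. Hence $U_m\to1$, and summing (21) yields $|\ln U_m|\le\frac3{16m}$.

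Finally, for $m\ge2$, (19) and (16) give

$$1\le\frac{U_mF_m}{D_m}=\frac{r_m+C_m-1}{s_m}\le\frac{s_{m-1}+s_m}{2s_m}\le1+\frac1{4(m-1)}\le1+\frac1{2m}.$$

Thus $|\ln(D_m/F_m)|\le\frac3{16m}+\frac1{2m}<\frac1m$, which proves (7).

The three ranges now require only the evaluation of $F$.

**Case $m\le n$.** Let $\theta=1/C$ and $w=\sqrt{m/n}$. Then $n\theta^2=m(1-\theta)$, so

$$\theta=w\sqrt{1+w^2/4}-w^2/2=w+O(w^2),\qquad \theta<2/3 .$$

Substituting $n=m(1-\theta)/\theta^2$ and $\ln C=\frac12\ln\frac nm-\frac12\ln(1-\theta)$ into (6) gives

$$\ln F(n,m)=\frac{m-1}2\ln\frac nm+m\,\phi(\theta)+\psi(\theta), \tag{23}$$

where

$$\begin{aligned}
\phi(\theta)&=-(1-\theta)\frac{\ln(1-\theta)+\theta}{\theta^2}-\frac12\ln(1-\theta)=\frac12+\frac\theta3+O(\theta^2),\\
\psi(\theta)&=\frac12\ln\frac{1-\theta}{2-\theta}=-\frac{\ln2}2-\frac\theta4+O(\theta^2).
\end{aligned}$$

With (7), this proves (8).

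**Case $m=\alpha n$.** By (17), $z\beta'/\beta=\beta(\beta-1)$. Since $\beta$ increases from $1$ to $\infty$ on $[0,1)$, the root $z_0$ is unique and $\beta(z_0)=C$. Then $T(z_0/e)=1-1/C$, and $T=ze^T$ gives $z_0=(1-1/C)e^{1/C}$.

Applying $z\,d/dz$ to $z\beta'/\beta=\beta^2-\beta$, we get

$$\frac{z\beta'}{\beta}+z^2A(z)=\beta(2\beta-1)\frac{z\beta'}{\beta}.$$

At $z_0$ this says that $1+\alpha z_0^2A(z_0)=C(2C-1)$. So the explicit terms of (9) add up to exactly $\log F(n,\alpha n)$, and (9) follows from (7).

**Case $m\ge n$.** With $x=n/m$ we have $C=1+x-x^2+O(x^3)$. Hence

$$\ln C=x-\tfrac32x^2+O(x^3),\qquad \frac1C=1-x+O(x^2),\qquad \tfrac12\ln\bigl(C(2C-1)\bigr)=\tfrac32x+O(x^2).$$

Substituting into (22) gives $\ln F=n\ln(m/n)+\frac32(n-1)x+O(nx^2)$. With (7), this proves (10). ∎

### B. Proof of Theorem 2

We first check that (7) holds for all real $m\ge2$. The recurrence (18) is a polynomial identity in $m$. For real $m\ge2$, the sequence $(a_{j,m})_{j\ge0}$ is the convolution of the positive log-concave sequences $n^j/j!$ and $\binom{m+j-2}{j}$. Such a convolution is log-concave [6], so $\rho_{j,m}$ is nondecreasing in $j$. Step 2 then gives (19) for all real $m\ge1$, and Step 3 is unchanged.

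Let $X$ be binomial with parameters $n$ and $p$, so that $S_n=\mathbf E[D_{X,m_X}]$. By (5), $D_{k,m}$ is nondecreasing in $m\ge1$.

**Case $m=o(n)$.** Let $\Phi(x)=\ln F(x,y(x))$. In (23), $\phi(\theta)$ and $\psi(\theta)$ are analytic functions of $w$ near $0$, and $w=\sqrt{y(x)/x}$ satisfies $w'=O(w/n)$ and $w''=O(w/n^2)$. Hence, on $[np/2,n]$,

$$\Phi'=O(m\ell/n),\qquad\Phi''=O(m\ell/n^2).$$

The logarithm in $\ell$ arises only from the derivatives of $y$, so we may take $\ell=1$ when $y$ is constant.

Put $Y=(X-np)/\sqrt n$. By (7) and Taylor's formula, whenever $X\ge np/2$,

$$\bigl|\ln D_{X,m_X}-\Phi(np)-\lambda Y\bigr|\le\tau Y^2+O(1/m), \tag{24}$$

where $\lambda=\sqrt n\,\Phi'(np)=O(m\ell/\sqrt n)$ and $0\le\tau=O(m\ell/n)=o(1)$.

The event $X<np/2$ has probability $e^{-\Omega(n)}$. On it, all terms of (24) are $o(n)$. Indeed, $|Y|\le\sqrt n$ and $\Phi(np)=O(m\ln(n/m))$. Also $1\le D_{k,m_k}\le\binom{n+\lceil m\rceil}{n}=e^{o(n)}$, because each term of (1) is at most $1$. Up to a relative error $e^{-\Omega(n)}$ and a factor $e^{O(1/m)}$, the quantity $S_ne^{-\Phi(np)}$ therefore lies between $\mathbf E[e^{\lambda Y-\tau Y^2}]$ and $\mathbf E[e^{\lambda Y+\tau Y^2}]$.

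The first expectation is at least $e^{-\tau/4}$ by Jensen's inequality. For the second we use Hoeffding's bound $\mathbf E[e^{uY}]\le e^{u^2/8}$, valid for all real $u$ [5]. With $Z$ an independent standard normal variable,

$$\mathbf E\bigl[e^{\lambda Y+\tau Y^2}\bigr]=\mathbf E\bigl[e^{(\lambda+\sqrt{2\tau}Z)Y}\bigr]\le\mathbf E\bigl[e^{\lambda^2/4+\tau Z^2/2}\bigr]=\frac{e^{\lambda^2/4}}{\sqrt{1-\tau}}.$$

Thus $\ln S_n=\Phi(np)+O(\lambda^2+\tau+1/m)$, which is (13).

For fixed $m$, take $\Phi=\ln\Psi$ instead. By (12), inequality (24) holds with $\lambda=O(n^{-1/2})$, $\tau=O(1/n)$, and $O(1/n)$ in place of $O(1/m)$. The same argument proves (i$_0$).

**Case $m_k=\alpha k$.** Let $\Lambda=\beta^\alpha(z_0)/z_0$. By (7), for all $k\ge0$,

$$D_{k,\alpha k}=\frac{\Lambda^k}{\sqrt{C(2C-1)}}\left(1+O\!\left(\frac1{k+1}\right)\right),$$

where the finitely many $k$ with $\alpha k<2$ are absorbed in the constant. The main terms contribute $(p\Lambda+q)^n/\sqrt{C(2C-1)}$ to (11). The relative error is $O(\mathbf E[1/(\tilde X+1)])$, where $\tilde X$ is binomial with parameters $n$ and $\tilde p=p\Lambda/(p\Lambda+q)$. Since $\mathbf E[1/(\tilde X+1)]\le1/((n+1)\tilde p)$, this proves (14).

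**Case $n=o(m)$.** In the formula (5) for $D_{k,m}$, each factor in the numerator is at most $m+k$. So for $1\le k\le n$,

$$D_{k,m_k}\le\left(2+\frac mk\right)^k\le\left(2+\frac mn\right)^k\left(\frac nk\right)^k\le\left(2+\frac mn\right)^ke^{n-k},$$

and the final bound also holds for $k=0$. For a lower bound on (11), keep only the term $k=n$ and use $D_{n,m}\ge(m/n)^n$. We obtain

$$\left(\frac{pm}n\right)^n\le S_n\le\left(\frac{pm}n+2p+eq\right)^n,$$

which proves (15). ∎
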